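\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\tK}{\tilde K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dirto}{\xrightarrow{\,w\,}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Ex}{Ex}

\begin{document}

\title{\textsf{Constrained Best Approximation with the Least Number of Differentiable Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\tK\subseteq C$ be closed convex subsets of $\R^n$. When $\tK$ is written as $C\cap\{g_1\le0,\ldots,g_m\le0\}$, the perturbation property reduces best approximation from $\tK$ to best approximation from $C$. It can always be achieved with one nonsmooth constraint. We ask when it can be achieved with finitely many differentiable, possibly nonconvex, constraints, and how many are needed. If $\tK$ has interior points, we prove that the least number equals an index $\mu(C,\tK)$, defined by a recursion of Cantor--Bendixson type on the extreme normals of $\tK$. Nonsmooth constraints are thus unavoidable exactly when this index is infinite. For $C=\R^n$ this identifies the convex sets that have a differentiable representation satisfying Abadie's constraint qualification everywhere, and we also identify those that have a continuously differentiable one. In the plane the least number is $h+1$, where $h$ is the Cantor--Bendixson height of the set of corners, whereas Robinson's constraint qualification, or convexity of the constraints, can force $2^h$.

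\medskip\noindent\textbf{2020 Mathematics Subject Classification.} 41A29; 52A20; 26B05; 90C46.
\end{abstract}

\section{Introduction}

Suppose that a convex set $\tK$ is cut out of a simpler convex set $C$ by inequalities $g_j\le0$, $j=1,\ldots,m$. The perturbation property says that the point of $\tK$ nearest to $x$ is found by subtracting from $x$ a non-negative combination of active gradients and projecting onto $C$. The constraints are thereby traded for $m$ multipliers. The idea comes from constrained interpolation; see \cite{DLW} and \cite[Chapter 10]{D}.

The hypotheses on the $g_j$ have been weakened in several stages. Li and Jin \cite{LJ} related the property for nonlinear constraints to the basic constraint qualification. Lasserre \cite{L} drew attention to convex sets with nonconvex differentiable representations, and Jeyakumar and Mohebi \cite{JM} studied best approximation from such sets. Mohebi \cite{M} then proposed two further relaxations: tangentially convex constraints instead of smooth ones, and Abadie's constraint qualification instead of Robinson's. All these works take the representation as given. The best approximation, however, depends only on the set. It is therefore natural to ask which \emph{sets} need these relaxations.

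In this paper we fix the pair $\tK\subseteq C$ and determine the least number of differentiable constraints that describe $\tK$ and have the perturbation property. For $\tK$ with interior points, the answer is a geometric index $\mu(C,\tK)\in\{0,1,\ldots,\infty\}$ (Theorem \ref{main}). Its origin is simple. When a point leaves $x\in\tK$ in a direction $w$, each extreme normal $u$ at $x$ with $\la u,w\ra<0$ that is not supplied by $C$ costs one active constraint. The index adds up these losses along iterated limits. We prove that there is no other obstruction, local or global. We also treat sets without interior and, for $C=\R^n$, characterize the existence of continuously differentiable representations. In the plane we show that Abadie's qualification can be exponentially cheaper than Robinson's.

To our knowledge this question has not been considered before. The closest results concern short polynomial descriptions. Averkov and Br\"ocker \cite{AB}, continuing work begun by Gr\"otschel and Henk \cite{GH}, showed that $n$ polynomial inequalities describe any $n$-dimensional polytope. Averkov \cite{A} showed that a bounded set given by polynomial inequalities, at most $s$ of which are active at any point, can be described by $s+1$ of them. These theorems concern semialgebraic sets and assert nothing about multipliers. Our proof uses two classical tools: the extension theorem of Aversa, Laczkovich and Preiss \cite{ALP}, and the selection method of Kuratowski and Ryll-Nardzewski \cite{KR}. The new step is a procedure that distributes the extreme normals among exactly $\mu(C,\tK)$ constraints.

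Section 2 contains the definitions and two extension lemmas. In Section 3 we introduce the index, prove that it is a lower bound, and show how to turn fields of normals into constraints. The characterizations are proved in Section 4, together with examples that separate the various classes of constraints.

\section{Preliminaries}

Throughout, $C$ and $\tK$ are closed convex sets with $\emptyset\ne\tK\subseteq C\subseteq\R^n$, and \emph{differentiable} means Fr\'echet differentiable at every point of $\R^n$. We write $|J|$ for the cardinality of $J$ and $d(x,F)$ for the distance from $x$ to $F$, with $d(x,\emptyset)=\infty$. For a closed convex set $F$, the metric projection is denoted by $P_F$ and the normal cone at $x\in F$ by $N_F(x):=(F-x)^\circ$. The map $N_F$ has closed graph, and
\begin{equation}\label{proj}
\bar x=P_F(x)\iff x-\bar x\in N_F(\bar x)\qquad(\bar x\in F).
\end{equation}
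We abbreviate $N(x):=N_{\tK}(x)$.

The notation $x_i\dirto x$ means that $x_i\ne x$, $x_i\to x$ and $(x_i-x)/\|x_i-x\|\to w$. The contingent cone $T_F(x)$ of a closed set $F$ at $x\in F$ consists of $0$ and the positive multiples of the directions $w$ obtained with $x_i\in F$. We put $T_F(x):=\emptyset$ for $x\notin F$.

\begin{defi}[\textbf{Representation}]
Functions $g_1,\ldots,g_m:\R^n\to\R$, $m\ge0$, form a \emph{representation} of $\tK$ in $C$ if $\tK=C\cap K$, where
\[
K:=\{x\in\R^n: g_j(x)\le0,\ j=1,\ldots,m\}.
\]
Neither the $g_j$ nor $K$ need be convex. For a differentiable representation and $x\in\tK$, put
\[
I(x):=\{j:g_j(x)=0\},\qquad M(x):=\Big\{\sum_{j\in I(x)}\lambda_j\nabla g_j(x):\lambda_j\ge0\Big\}.
\]
\end{defi}

\begin{defi}[\textbf{Perturbation Property}]
A differentiable representation has the \emph{perturbation property} if, for all $x\in\R^n$ and $\bar x\in\tK$,
\[
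\bar x=P_{\tK}(x)\iff \bar x=P_C(x-x^*)\ \text{ for some }x^*\in M(\bar x).
\]
\end{defi}

We use constraint qualifications only when $C=\R^n$, so that $\tK=K$. \emph{Abadie's constraint qualification} at $x\in K$ is the inclusion $M(x)^\circ\subseteq T_K(x)$. \emph{Robinson's constraint qualification} asks for a vector $w$ with $\la\nabla g_j(x),w\ra<0$ for all $j\in I(x)$. If $\inte K\ne\emptyset$, the latter means precisely that no active gradient vanishes.

If $\inte\tK\ne\emptyset$, each cone $N(x)$ is pointed, and so it is generated by its extreme rays. Let $\Ex(x)$ be the set of unit vectors spanning these rays, and put
\[
E(x):=\Ex(x)\setminus N_C(x).
\]
The first equivalence below is the familiar link with the basic constraint qualification (compare \cite{LJ}).

\begin{lem}\label{bcq}
A differentiable representation has the perturbation property if and only if
\begin{equation}\label{sum}
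N(x)=N_C(x)+M(x)\quad\text{for all }x\in\tK.
\end{equation}
If $C=\R^n$, this is equivalent to Abadie's constraint qualification at all points of $K$. If $\inte\tK\ne\emptyset$, it is equivalent to the following: for all $x\in\tK$, each $u\in E(x)$ is a positive multiple of $\nabla g_j(x)$ for some $j\in I(x)$.
\end{lem}

\begin{proof}
The first assertion follows from \eqref{proj}. An active $g_j$ attains its maximum over $\tK$ at $x$, so the inclusion $\supseteq$ in \eqref{sum} always holds. The second assertion follows by taking polars, because the finitely generated cone $M(x)$ is closed. For the third, note that $\Ex(x)$ generates $N(x)$, and that if $u\in\Ex(x)$ is a sum of vectors of $N(x)$, then every summand is a non-negative multiple of $u$.
\end{proof}

\begin{rem}
If subgradients are allowed in place of gradients, the single convex constraint $g:=d(\cdot,\tK)$ satisfies \eqref{sum} for every pair, since $\partial g(x)$ is the intersection of $N(x)$ with the unit ball. For nonsmooth constraints, however, Abadie's qualification does not by itself give \eqref{sum}. With $C=\R^2$ and $g(x):=\|x\|-x_1$, its version in \cite{M} holds at $0$, but $\partial g(0)$ generates the non-closed cone $\{u:u_1<0\}\cup\{0\}$. Thus \cite[Theorem 3.1]{M} needs a closedness hypothesis. We do not use that theorem.
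\end{rem}

A map from $X\subseteq\R^n$ to $\R^n$ is \emph{Baire one} if it is a pointwise limit of continuous maps. Equivalently, preimages of open sets are $F_\sigma$ in $X$; moreover, this class is closed under uniform limits \cite[Section 24]{Ke}. In particular, a map is Baire one if its restrictions to a closed set and to the complement of that set are Baire one.

The next lemma is a special case of the extension theorem of \cite{ALP}. We include a short proof.

\begin{lem}\label{alp}
Let $A\subseteq\R^n$ be non-empty and closed. Let $v:A\to\R^n$ be Baire one, with $v(a)\perp T_A(a)$ for all $a\in A$. Then there is a differentiable function $G$ with $G=0$ and $\nabla G=v$ on $A$.
\end{lem}

\begin{proof}
The orthogonality says that $\la v(a),b-a\ra=o(\|b-a\|)$ as $b\to a$ in $A$. By Tietze's theorem and uniform approximation on balls, $v$ is the pointwise limit on $A$ of Lipschitz maps $V_k:\R^n\to\R^n$. Starting with $V_0=0$ and repeating terms, we may assume that $V_k$ is $k$-Lipschitz. For $z\notin A$, let $b(z)$ be a nearest point of $A$, and put
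\[
\delta(z):=d(z,A),\quad k(z):=\lfloor\delta(z)^{-1/2}\rfloor,\quad G_0(z):=\la V_{k(z)}(z),z-b(z)\ra .
\]
For $a\in A$, writing $k=k(z)$ and $\delta=\delta(z)$, we have
\[
|G_0(z)-\la v(a),z-a\ra|\le k\delta\|z-a\|+\delta\|V_k(a)-v(a)\|+|\la v(a),b(z)-a\ra|.
\]
This is $o(\|z-a\|)$ as $z\to a$, since $k\delta\to0$, $k\to\infty$, $\delta\le\|z-a\|$ and $\|b(z)-a\|\le2\|z-a\|$.

Take a smooth locally finite partition of unity $(\varphi_l)$ on $\R^n\setminus A$ such that $\varphi_l$ is supported in a ball with centre $z_l\notin A$ and radius $\min\{\delta(z_l)/2,\delta(z_l)^2\}$. On this support, $\|z-z_l\|\le4\delta(z)^2$. Put $G:=\sum_lG_0(z_l)\varphi_l$ off $A$ and $G:=0$ on $A$. Then $G$ is smooth off $A$, and $G(z)=\la v(a),z-a\ra+o(\|z-a\|)$ at each $a\in A$.
\end{proof}

\begin{lem}\label{major}
Let $A\subseteq\R^n$ be non-empty and closed. Let $\psi:\R^n\setminus A\to[0,\infty)$ be locally bounded, with $\psi(z)=o(\|z-a\|)$ as $z\to a$, for each $a\in A$. Then there is a differentiable function $\theta$ with $\theta=0$ and $\nabla\theta=0$ on $A$, and $\theta>\psi$ off $A$. If $\psi(z)=o(d(z,A))$ as $z\to a$, for each $a\in A$, then $\theta$ can be taken of class $C^1$.
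\end{lem}

\begin{proof}
Take a Whitney partition of unity $(\varphi_Q)$ on $\R^n\setminus A$ \cite[Chapter VI]{S}. The supports lie in closed cubes $Q$, which form a locally finite family with bounded overlap. The diameter $\delta_Q$ of $Q$ is comparable to $d(z,A)$ for $z\in Q$, and $\|\nabla\varphi_Q\|=O(1/\delta_Q)$. Put
\[
\theta:=\sum_Q\big(\sup\nolimits_Q\psi+\delta_Q^2\big)\varphi_Q\ \text{ off }A,\qquad\theta:=0\ \text{ on }A.
\]
For $z,z'\in Q$ and $a\in A$, the numbers $\|z-a\|$ and $\|z'-a\|$ are comparable. Hence $\theta(z)=o(\|z-a\|)$. Under the stronger hypothesis, the coefficients of the cubes containing $z$ are $o(\delta_Q)$ as $z\to a$, so $\nabla\theta(z)\to0$.
\end{proof}

\section{The Index and Generators of the Normal Cones}

In this section we assume that $\inte\tK\ne\emptyset$. For $x\in\tK$ and $w\in\R^n$, let
\[
c(x,w):=|\{u\in E(x):\la u,w\ra<0\}|\in\{0,1,\ldots,\infty\}.
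\]

\begin{defi}[\textbf{Index}]
Put $F_0:=\tK$ and, for $s\ge1$,
\[
F_s:=\cl\bigcup_{r=1}^{s}\big\{x\in\tK:\ c(x,w)\ge r\ \text{ for some }w\in T_{F_{s-r}}(x)\big\}.
\]
Let $\mu(x):=\sup\{s:x\in F_s\}$. The \emph{index} of the pair is
\[
\mu(C,\tK):=\sup\{s:F_s\ne\emptyset\}.
\]
\end{defi}

Call a function $a:\tK\to\{0,1,\ldots,\infty\}$ \emph{admissible} if
\begin{equation}\label{adm}
a(x)\ge c(x,w)+\limsup_{i\to\infty}a(x_i)\quad\text{whenever }x_i\dirto x\text{ in }\tK.
\end{equation}
An admissible function is upper semicontinuous. It also satisfies $a(x)\ge|E(x)|$, as one sees by taking $w$ directed into $\inte\tK$.

\begin{lem}\label{index}
The sets $F_s$ decrease, and $\mu(\cdot)$ is the least admissible function. For every differentiable representation with the perturbation property, the function $|I(\cdot)|$ is admissible; hence $\mu(x)\le|I(x)|$ for all $x\in\tK$.
\end{lem}

\begin{proof}
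Clearly $F_1\subseteq F_0$. Suppose that $F_s\subseteq F_{s-1}$, and let $x$, $w$, $r$ be as in the definition of $F_{s+1}$. Then $x$, $w$, $\max\{r-1,1\}$ are as in the definition of $F_s$. Thus $F_{s+1}\subseteq F_s$.

Let $x_i\dirto x$ in $\tK$, and take non-negative integers $t\le\limsup\mu(x_i)$ and $r\le c(x,w)$. Then $x\in F_t$ and $w\in T_{F_t}(x)$, so $x\in F_{t+r}$. Hence $\mu(\cdot)$ is admissible. If $a$ is admissible, then $a\ge s$ on $F_s$ by induction on $s$, using \eqref{adm} and upper semicontinuity. Hence $a\ge\mu(\cdot)$.

Finally, consider a representation as in the statement, and let $x_i\dirto x$ in $\tK$. For large $i$, the set $I(x_i)$ is contained in $I(x)$ and omits every $j\in I(x)$ with $\la\nabla g_j(x),w\ra<0$. By Lemma \ref{bcq}, there are at least $c(x,w)$ such indices.
\end{proof}

To reverse this inequality we must select the extreme normals with some regularity. For $x\in\bd\tK$, let $S(x)$ be the non-empty compact set of unit vectors in $N(x)$.

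\begin{lem}\label{meas}
$(i)$ If $x_i,x\in\bd\tK$ and $S(x_i)\to S(x)$ in the Hausdorff metric, then $d(u,\Ex(x_i))\to0$ for each $u\in\Ex(x)$.

\noindent$(ii)$ For each open $O\subseteq\R^n$, the set $\{x\in\tK:E(x)\cap O\ne\emptyset\}$ is $F_\sigma$.
\end{lem}

\begin{proof}
$(i)$ Since $N(x)$ is pointed, there is $e$ with $\la e,\cdot\ra>1$ on $S(x)$, and hence on $S(x_i)$ for large $i$. Choose $y_i\in S(x_i)$ with $y_i\to u$. By Carath\'eodory's theorem, $y_i=\sum_{l=1}^n\lambda_{il}u_{il}$ with $\lambda_{il}\ge0$ and $u_{il}\in\Ex(x_i)$. Here $\sum_l\lambda_{il}\le\|e\|$ for large $i$. Every subsequence therefore has a further subsequence along which $\lambda_{il}\to\lambda_l$ and $u_{il}\to u_l\in S(x)$. As $u=\sum_l\lambda_lu_l$ is extreme, some $u_l$ equals $u$.

$(ii)$ Let $W$ be open. Since $N$ has closed graph, $\{x:S(x)\subseteq W\}$ is open in $\bd\tK$, and $\{x:S(x)\cap W\ne\emptyset\}$ is $F_\sigma$. These two kinds of conditions on a compact set generate the topology of the Hausdorff metric, which is second countable. So the preimage under $S$ of every open set is $F_\sigma$. The set $\Ex(x)$ is determined by $S(x)$, and by $(i)$ the condition $\Ex(x)\cap O\ne\emptyset$ defines a relatively open subset of the range of $S$. Hence
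\[
X(O):=\{x:\Ex(x)\cap O\ne\emptyset\}
\]
is $F_\sigma$. Finally, $\{(x,u)\in C\times O:u\notin N_C(x)\}$ is open in $C\times\R^n$, so it is a countable union of products $W_k\times O_k$ of relatively open sets. The set in $(ii)$ equals $\bigcup_k(W_k\cap X(O_k))$.
\end{proof}

We say that vectors $v_1,\ldots,v_m$ \emph{enumerate} $E(x)$ if $j\mapsto v_j/\|v_j\|$ is a bijection from $\{j:v_j\ne0\}$ onto $E(x)$. The next proof adapts the successive approximations of \cite{KR}.

\begin{lem}\label{select}
Let $X\subseteq\tK$, and let $U_1,\ldots,U_m$ be open in $X$. Assume that each $x\in X$ belongs to $U_j$ for at least $|E(x)|$ indices $j$. Then there are Baire one maps $v_1,\ldots,v_m:X\to\R^n$ such that $v_j=0$ off $U_j$, and $v_1(x),\ldots,v_m(x)$ enumerate $E(x)$ for all $x\in X$.
\end{lem}

\begin{proof}
All topological notions for subsets of $X$ are relative to $X$. By Lemma \ref{meas}$(ii)$, applied to $t$-tuples of disjoint rational balls, the set $\{x:|E(x)|\ge t\}$ is $F_\sigma$. Write it as an increasing union of closed sets $Y_{t,i}$, $i\ge1$, with $Y_{0,i}=X$. Put $t_i(x):=\max\{t:x\in Y_{t,i}\}$. The fibres of $t_i$ are $F_\sigma$, and $t_i(x)\le|E(x)|$, with equality for large $i$.

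A \emph{label} is a family $(O_j)_{j\in J}$, where $J\subseteq\{1,\ldots,m\}$, of open balls with rational centres and radii and with pairwise disjoint closures. It \emph{fits} $x$ if $x\in U_j$ and $O_j\cap E(x)\ne\emptyset$ for all $j\in J$. There are countably many labels, and each fits an $F_\sigma$ set of points. A label $(O'_j)_{j\in J'}$ \emph{refines} $(O_j)_{j\in J}$ if $J'\supseteq J$ and $O'_j\subseteq O_j$ for $j\in J$.

We construct label-valued maps $\ell_0,\ell_1,\ldots$ on $X$ with $F_\sigma$ fibres. The label $\ell_0(x)$ is empty. For $i\ge1$, the label $\ell_i(x)$ is to fit $x$, refine $\ell_{i-1}(x)$, have radii at most $2^{-i}$, and use at least $t_i(x)$ indices.

Given $\ell_{i-1}$, consider a fibre $Y$ of the pair $(\ell_{i-1},t_i)$, on which $\ell_{i-1}=(O_j)_{j\in J}$. Every $x\in Y$ has a label of the required kind. Indeed, pick a point of $E(x)$ in each $O_j$, assign the remaining points of $E(x)$ to distinct indices $j\notin J$ with $x\in U_j$, and surround all these points by small balls. So $Y$ is covered by countably many closed subsets, each fitted by one suitable label. Taking successive differences gives a partition of $Y$ into $F_\sigma$ sets, which defines $\ell_i$ on $Y$.

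If $\ell_i(x)$ uses the index $j$, let $v_j^i(x)$ be the centre of its $j$-th ball multiplied by $2^{-k}$, where $k$ is the first stage at which $j$ was used at $x$. Otherwise let $v_j^i(x):=0$. Each $v^i_j$ is constant on the members of a countable partition into $F_\sigma$ sets, so it is Baire one. Moreover, $\|v_j^{i+1}-v_j^i\|\le2^{-i}$. The uniform limit $v_j$ is therefore Baire one, and it vanishes off $U_j$.

For large $i$, the label $\ell_i(x)$ uses exactly $|E(x)|$ indices. The centres converge to points of the finite set $E(x)$. These limits are distinct, because the closed balls are disjoint for different $j$ and nested in $i$. Hence the vectors $v_j(x)$ enumerate $E(x)$.
\end{proof}

We now pass from fields of normals to constraints, without increasing their number.

\begin{lem}\label{real}
For $j=1,\ldots,m$, let $A_j\subseteq\tK$ be closed, and let $v_j:A_j\to\R^n$ satisfy $v_j(x)\in N(x)$. Assume that for all $x\in\tK$, each $u\in E(x)$ is a positive multiple of some $v_j(x)$ with $x\in A_j$. Assume also one of the following.

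\noindent$(a)$ Each $v_j$ is Baire one, and $v_j(x)\perp T_{A_j}(x)$ for all $x\in A_j$.

\noindent$(b)$ Each $v_j$ is continuous.

\noindent Then $\tK$ has a differentiable representation $g_1,\ldots,g_m$ in $C$ with the perturbation property, such that $\{x\in\tK:g_j(x)=0\}=A_j$ and $\nabla g_j=v_j$ on $A_j$. In case $(b)$ the $g_j$ can be taken of class $C^1$.
\end{lem}

\begin{proof}
We first find functions $h_j$ with
\begin{equation}\label{hj}
h_j=0\ \text{ and }\ \nabla h_j=v_j\ \text{ on }A_j,\qquad h_j<0\ \text{ on }\tK\setminus A_j.
\end{equation}
If $A_j=\emptyset$, take $h_j:=-1$. Otherwise, choose $G_j$ with $G_j=0$ and $\nabla G_j=v_j$ on $A_j$. In case $(a)$ it is given by Lemma \ref{alp}. In case $(b)$ we have
\[
0\ge\la v_j(a),b-a\ra\ge\la v_j(a)-v_j(b),b-a\ra\qquad(a,b\in A_j),
\]
so $\la v_j(a),b-a\ra=o(\|b-a\|)$ uniformly on compact subsets of $A_j$. Whitney's extension theorem \cite{W} then gives $G_j$ of class $C^1$.

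Let $\psi_j:=\max\{G_j,0\}$ on $\tK$ and $\psi_j:=0$ elsewhere. Since $v_j(a)\in N(a)$, we have $\psi_j(z)=o(\|z-a\|)$ at each $a\in A_j$. In case $(b)$, expanding $G_j$ at a point of $A_j$ nearest to $z$ gives $\psi_j(z)=o(d(z,A_j))$ as $z\to a$. Lemma \ref{major} yields a function $\theta_j$, and $h_j:=G_j-\theta_j$ satisfies \eqref{hj}.

It remains to exclude the points of $C\setminus\tK$. By hypothesis, $N(x)$ is generated by $N_C(x)$ and the vectors $v_j(x)$ with $x\in A_j$. Let $z\in C\setminus\tK$ and $b:=P_{\tK}(z)$. Then $0\ne z-b\in N(b)$, while $\la u,z-b\ra\le0$ for $u\in N_C(b)$. Consequently,
\begin{equation}\label{out}
b\in A_j\ \text{ and }\ \la v_j(b),z-b\ra>0\quad\text{for some }j.
\end{equation}
In particular, $\tK=C$ if $m=0$. Let $m\ge1$, and put $\psi:=\max\{0,-\max_jh_j\}$ on $C\setminus\tK$ and $\psi:=0$ off $C$. We check the hypothesis of Lemma \ref{major} for $A=\tK$.

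In case $(b)$, \eqref{out} and the continuity of $\nabla h_j$ give $\psi(z)=o(d(z,\tK))$ as $z\to a\in\tK$. In case $(a)$, let $z_i\dirto a\in\tK$ with $z_i\in C\setminus\tK$, so that $w\in T_C(a)$. If $w\notin T_{\tK}(a)$, then $\la v_j(a),w\ra>0$ for some $j$ with $a\in A_j$, and $\psi(z_i)=0$ for large $i$. If $w\in T_{\tK}(a)$, then by convexity the points $b_i:=P_{\tK}(z_i)$ satisfy $\|z_i-b_i\|=o(\|z_i-a\|)$. By \eqref{out}, some $h_j$ vanishes at $b_i$. Differentiability at $a$ then gives
\[
\psi(z_i)\le\max_j|h_j(z_i)-h_j(b_i)|=o(\|z_i-a\|).
\]

Let $\theta$ be given by Lemma \ref{major}, and put $g_j:=h_j+\theta$. Values and gradients on $\tK$ are unchanged, and $\max_jg_j>0$ on $C\setminus\tK$. So the $g_j$ form a representation, which has the perturbation property by Lemma \ref{bcq}.
\end{proof}

\section{Characterizations of Sets with Differentiable Representations}

Our main theorem says that the lower bound of Lemma \ref{index} is always attained.

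\begin{thm}\label{main}
Let $\tK\subseteq C$ be closed convex subsets of $\R^n$ with $\inte\tK\ne\emptyset$, and let $m\ge0$ be an integer. The following are equivalent.

\noindent$(i)$ $\tK$ has a representation in $C$ by $m$ differentiable functions, with the perturbation property.

\noindent$(ii)$ $\tK$ has a differentiable representation in $C$ with the perturbation property, in which at most $m$ constraints are active at any point of $\tK$.

\noindent$(iii)$ $\mu(C,\tK)\le m$.
\end{thm}

\begin{proof}
The implication $(i)\Rightarrow(ii)$ is trivial, and $(ii)\Rightarrow(iii)$ follows from Lemma \ref{index}.

$[(iii)\Rightarrow(i)]$. Constraints equal to the constant $-1$ can be added freely, so assume that $m=\mu(C,\tK)$. For $s=m+1,m,\ldots,1$ in turn, we extend maps $v_1,\ldots,v_m$ to $F_s$ and construct relatively closed subsets $H_1^s,\ldots,H_m^s$ of $\tK\setminus F_s$. The set $H_j^s$ is where the index $j$ may no longer be used. With $f_s(z):=|\{j:z\in H_j^s\}|$, we require the following.
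\begin{itemize}
\item[$(A_s)$] The $v_j$ are Baire one on $F_s$, and $v_1(x),\ldots,v_m(x)$ enumerate $E(x)$ for all $x\in F_s$.
\item[$(B_s)$] $f_s(z)+\mu(z)\le m$ for all $z\in\tK\setminus F_s$.
\item[$(C_s)$] Let $x\in F_s$, let $x_i\dirto x$ in $\tK$, and let $\la v_j(x),w\ra<0$. Then, for each large $i$, either $x_i\in H_j^s$, or $x_i\in F_s$ and $v_j(x_i)=0$.
\end{itemize}
Since $F_{m+1}=\emptyset$, we start with $H_j^{m+1}:=\emptyset$. Let $1\le s\le m$, suppose that stage $s+1$ is complete, and put $L:=F_s\setminus F_{s+1}$.

\smallskip\noindent\emph{Step 1: the normals on $L$.} The sets $U_j:=L\setminus H_j^{s+1}$ are open in $L$. By $(B_{s+1})$, each $x\in L$ lies in $U_j$ for $m-f_{s+1}(x)\ge\mu(x)\ge|E(x)|$ indices $j$. Define the $v_j$ on $L$ by Lemma \ref{select}. Then $(A_s)$ holds, and
\begin{equation}\label{avoid}
v_j=0\quad\text{on }L\cap H_j^{s+1}.
\end{equation}

\smallskip\noindent\emph{Step 2: the sets $H_j^s$.} If $x\in L$ and $w\in T_{F_s}(x)$, then $c(x,w)=0$, because $x\notin F_{s+1}$. As $w\in T_{\tK}(x)$, this gives $\la v_j(x),w\ra=0$ for all $j$. Apply Lemma \ref{alp} on $F_s$ to the map that equals $v_j$ on $L$ and $0$ on $F_{s+1}$. We obtain differentiable functions $G_j$ with $G_j=0$ on $F_s$ and $\nabla G_j=v_j$ on $L$.

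We use these functions to rank the indices, and exclude an index only where its rank leaves enough room. For $z\in\tK\setminus F_s$, put $r_j(z):=|\{l:G_l(z)\le G_j(z)\}|$, and define
\begin{align*}
D_j&:=\{z\in\tK\setminus F_s:\ r_j(z)+f_{s+1}(z)+\mu(z)>m\},\\
H'_j&:=\{z\in\tK\setminus F_s:\ d(z,D_j)\ge d(z,F_s)^2\},\\
H_j^s&:=(H_j^{s+1}\setminus F_s)\cup H'_j.
\end{align*}
The set $H_j^s$ is closed in $\tK\setminus F_s$, and $H'_j\cap D_j=\emptyset$.

\smallskip\noindent\emph{Step 3: proof of $(B_s)$.} Let $z\in\tK\setminus F_s$ and $J:=\{j:z\in H'_j\}$. If $J=\emptyset$, use $(B_{s+1})$. Otherwise choose $j\in J$ with $G_j(z)$ largest. Then $|J|\le r_j(z)$ and $z\notin D_j$, so
\[
f_s(z)+\mu(z)\le r_j(z)+f_{s+1}(z)+\mu(z)\le m.
\]

\smallskip\noindent\emph{Step 4: proof of $(C_s)$.} For $x\in F_{s+1}$, this follows from $(C_{s+1})$ and \eqref{avoid}. Now let $x\in L$, let $x_i\dirto x$ in $\tK$, and let $\la v_j(x),w\ra<0$. By Step 2, $w\notin T_{F_s}(x)$, so $x_i\notin F_s$ for large $i$.

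Suppose that $x_i\notin H'_j$ along a subsequence. Then there are $z_i\in D_j$ with $\|z_i-x_i\|<\|x_i-x\|^2$, and hence $z_i\dirto x$. For every $l$,
\[
G_l(z_i)/\|z_i-x\|\longrightarrow\la v_l(x),w\ra .
\]
For large $i$, the inequality $G_l(z_i)\le G_j(z_i)$ therefore forces $\la v_l(x),w\ra<0$. Since the $v_l(x)$ enumerate $E(x)$, we get $r_j(z_i)\le c(x,w)$. Also, for large $i$, we have $f_{s+1}(z_i)\le f_{s+1}(x)$, because the sets $H_l^{s+1}$ are closed in $\tK\setminus F_{s+1}$, and $\mu(z_i)\le\mu(x)-c(x,w)$, by admissibility. Adding these three inequalities and using $(B_{s+1})$ gives
\[
r_j(z_i)+f_{s+1}(z_i)+\mu(z_i)\le f_{s+1}(x)+\mu(x)\le m.
\]
This contradicts $z_i\in D_j$. So $x_i\in H'_j$ for large $i$, and stage $s$ is complete.

\smallskip\noindent\emph{Step 5: the constraints.} After stage $1$, put $A_j:=\cl\{x\in F_1:v_j(x)\ne0\}$. Let $x\in A_j$, and let $w\in T_{A_j}(x)$ be a unit vector. There are points $x_i\in F_1$ with $v_j(x_i)\ne0$ and $x_i\dirto x$. So $(C_1)$ excludes $\la v_j(x),w\ra<0$, and since $v_j(x)\in N(x)$, we have $\la v_j(x),w\ra=0$. Outside $F_1$ we have $|E(x)|\le\mu(x)=0$. Together with $(A_1)$, this shows that Lemma \ref{real}$(a)$ applies, which proves $(i)$.
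\end{proof}

\begin{cor}
Let $K\subseteq\R^n$ be closed and convex with $\inte K\ne\emptyset$. Then $K$ is the solution set of a finite system of differentiable inequalities satisfying Abadie's constraint qualification everywhere if and only if $\mu(\R^n,K)<\infty$. In that case the least size of such a system is $\mu(\R^n,K)$. For a polyhedron, this is the largest number of facets with a common point.
\end{cor}

\begin{proof}
Combine Theorem \ref{main} and Lemma \ref{bcq}. For a polyhedron described by its facet inequalities, $|E(x)|\le\mu(x)\le|I(x)|=|E(x)|$.
\end{proof}

The next corollary covers sets without interior. Its hypothesis on $C$ is automatic when $C=\R^n$.

\begin{cor}
Suppose that $\tK\cap\inte C\ne\emptyset$ and that the affine hull $V$ of $\tK$ has codimension $k\ge1$. Then the least number of constraints in a differentiable representation with the perturbation property is $\mu(C\cap V,\tK)+k+1$, where the index is computed within $V$. If this index is infinite, there is no such representation.
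\end{cor}

\begin{proof}
Translate so that $V$ is a subspace. Given such a representation, project \eqref{sum} onto $V$. This shows that the restrictions to $V$ have the perturbation property for the pair $(C\cap V,\tK)$, so $|I(\cdot)|$ is admissible for that pair. On the dense subset $\ri\tK\cap\inte C$ of $\tK$ we have $M(x)=V^\perp$, which requires at least $k+1$ generators. By upper semicontinuity, $|I(x)|\ge k+1$ on $\tK$. So $|I(\cdot)|-k-1$ is also admissible, and the lower bound follows.

Conversely, apply Theorem \ref{main} within $V$ and compose the resulting functions with $P_V$. Add $k+1$ linear functions whose gradients generate $V^\perp$ as a cone. Then \eqref{sum} holds, because $N_{C\cap V}(x)=N_C(x)+V^\perp$ \cite[Corollary 23.8.1]{R}.
\end{proof}

From now on, $C=\R^n$ and $\tK=K$ has non-empty interior, so that $E(x)=\Ex(x)$. We turn to constraints of class $C^1$. A set is \emph{locally closed} if it is the intersection of an open set and a closed set. We say that $N$ is \emph{continuous on} $L$ if, whenever $x_i\to x$ in $L$, each $u\in N(x)$ is a limit of vectors $u_i\in N(x_i)$.

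\begin{thm}\label{c1}
For a closed convex set $K\subseteq\R^n$ with $\inte K\ne\emptyset$, the following are equivalent.

\noindent$(i)$ $K$ has a $C^1$ representation with the perturbation property.

\noindent$(ii)$ $\sup_x|E(x)|<\infty$, and $\bd K$ is a finite union of locally closed sets on each of which $N$ is continuous.
\end{thm}

\begin{proof}
$[(i)\Rightarrow(ii)]$. By Lemma \ref{bcq}, $|E(x)|\le m$ and $N=M$. Each set $\{x\in\bd K:I(x)=J\}$ is locally closed, and $N$ is continuous on it because the gradients are continuous.

$[(ii)\Rightarrow(i)]$. Let $L$ be one of the given sets. As $N$ has closed graph, $S$ is continuous on $L$ in the Hausdorff metric. By Lemma \ref{meas}$(i)$, the function $|E(\cdot)|$ is lower semicontinuous on $L$. Splitting $L$ into finitely many locally closed sets, we may assume that it has a constant value $r$. The same lemma then shows that, near each point of $L$, the set $E(x)$ consists of the values of $r$ continuous maps.

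By Ostrand's theorem \cite[Theorem 3.2.4]{E}, every open cover of a subspace of $\R^n$ has an open refinement that splits into $n+1$ families of pairwise disjoint sets. Hence $L$ is the union of $n+1$ relatively open sets $W$, on each of which $E(x)$ consists of the values of $r$ continuous maps $u$. For each such $W$ and $u$, put $A:=\cl W$. The set $A\setminus W$ is closed, since $W$ is locally closed. Define $v:=\min\{1,d(\cdot,A\setminus W)\}\,u$ on $W$ and $v:=0$ on $A\setminus W$. This map is continuous on $A$ and does not vanish on $W$. Now apply Lemma \ref{real}$(b)$ to the finitely many pairs $(A,v)$.
\end{proof}

Theorems \ref{main} and \ref{c1} describe different classes of sets, already in $\R^3$.

\begin{ex}
Let $(e_k)_{k\ge1}$ be a dense sequence of distinct points of the unit circle in $\R^2$. On the closed unit disc, put
\[
p(y):=1-\|y\|^2,\quad q_k(y):=1-\la e_k,y\ra,\quad \varphi:=\sum_{k\ge1}2^{-k}\frac{p\,q_k}{p+q_k},
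\]
with $0/0:=0$. The function $(p,q)\mapsto pq/(p+q)$ is concave and non-decreasing on $[0,\infty)^2$. So $\varphi$ is concave and continuous, and $0\le\varphi\le p$. In the open disc, $\varphi$ is positive and of class $C^1$. Let
\[
K:=\{(y,t):\|y\|\le1,\ 0\le t\le\varphi(y)\},\qquad\Gamma:=\{(e,0):\|e\|=1\}.
\]
By dominated convergence, the slope $\alpha(e):=\lim_{\delta\to0^+}\varphi((1-\delta)e)/\delta$ equals $2-\frac43\,2^{-k}$ at $e_k$, and equals $2$ at all other points of the circle.

The normals at $(e,0)$ are orthogonal to $\Gamma$, so they lie in the plane spanned by $(e,0)$ and $(0,0,1)$. This plane meets $\inte K$, so they are exactly the normals of the corresponding section of $K$. Thus $N(e,0)$ is generated by $(0,0,-1)$ and $(\alpha(e)e,1)$.

We have $|E|=2$ on $\Gamma$, $|E|=1$ on the rest of $\bd K$, and $|E|=0$ on $\inte K$. This function is admissible. Indeed, $c(x,w)=0$ for a sequence in $\Gamma$, and $c(x,w)\le|E(x)|-1$ for a sequence in $\bd K$, whose direction lies in $\bd T_K(x)$. Hence $\mu(\R^3,K)=2$, and two differentiable constraints suffice.

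On the other hand, if finitely many locally closed sets cover $\Gamma$, then one of them contains an arc, and $N$ is continuous on no arc. So no finite system of $C^1$ constraints for $K$ has the perturbation property.
\end{ex}

In the plane the index has a classical description. A \emph{corner} of $K\subseteq\R^2$ is a point with $|E(x)|=2$. Let $Z_1$ be the set of corners, and let $Z_{i+1}$ be the set of non-isolated points of $Z_i$. Each $Z_i$ is closed in $Z_1$. Define the height
\[
h(K):=\sup\{i:Z_i\ne\emptyset\},
\]
with $h(K):=0$ if there are no corners.

\begin{thm}\label{plane}
Let $K\subsetneq\R^2$ be closed and convex with $\inte K\ne\emptyset$, and let $h:=h(K)$. Then $\mu(\R^2,K)=h+1$. If $h<\infty$, then $K$ has a representation by $h+1$ functions of class $C^1$ satisfying Abadie's constraint qualification everywhere. It also has one by $2^h$ functions of class $C^1$ satisfying Robinson's constraint qualification everywhere.
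\end{thm}

\begin{proof}
We have $\mu(x)\ge1$ on $\bd K$ and $\mu(x)\ge2$ on $Z_1$. If boundary points tend to a corner $x$ in a direction $w$, then $c(x,w)=1$. By \eqref{adm} and induction, $\mu(x)\ge i+1$ on $Z_i$. Hence $\mu(\R^2,K)\ge h+1$. In view of Lemma \ref{index}, it remains to construct the two representations.

Orient $\bd K$. At a corner $p$, the unit normals at points before and after $p$ tend respectively to the two elements $u^-(p)$ and $u^+(p)$ of $E(p)$. At any other boundary point $x$, all nearby unit normals tend to the unique unit normal $\nu(x)$. The corners are countable.

A \emph{system} on a relatively open set $U\subseteq\bd K$ is a finite family of pairs $(A,v)$ with the following properties: $A$ is closed in $U$; $v$ is continuous on $A$, with $v(x)\in N(x)$ and $\|v(x)\|\le1$; and for each $x\in U$, the vectors $v(x)$ with $x\in A$ generate $N(x)$. Call a pair \emph{unit} if $\|v\|=1$ on $A$. By Lemma \ref{real}$(b)$, it suffices to prove the following claim and take $U=\bd K$, $i=h$.

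\smallskip\emph{If $U\cap Z_{i+1}=\emptyset$, then $U$ carries a system of $i+1$ pairs, at least one of them unit, and also a system of $2^i$ unit pairs.}

\smallskip For $i=0$, take the pair $(U,\nu)$. Let $i\ge1$ and $P:=U\cap Z_i$. The points of $P$ are isolated in $Z_i$, and the set $Q$ of accumulation points of $P$ in $U$ contains no corner. For each $p\in P$, choose a non-corner $p'$ just after $p$ such that the arc $[p,p']$ lies in $U$ and has diameter less than $\frac13d(p,Z_i\setminus\{p\})$. These arcs are pairwise disjoint, they miss $Q$, and within $U$ they accumulate only at $Q$. Put
\[
\Phi:=P\cup\{p':p\in P\}\cup Q,\qquad U^+:=\bigcup_{p\in P}(p,p'),\qquad U^-:=U\setminus(\Phi\cup U^+).
\]
Then $\Phi$ is closed in $U$. The sets $U^\pm$ are open and miss $Z_i$, so the claim for $i-1$ applies to them.

A unit pair $(A,v)$ on $U^\pm$ extends to a unit pair on $U$ with domain $A\cup\Phi$: put $v:=\nu$ on $\Phi\setminus P$ and $v(p):=u^\pm(p)$ for $p\in P$. The extension is continuous, because near $p$ the set $U^-$ lies before $p$ and the set $U^+$ lies after it. One extended pair from $U^-$ and one from $U^+$ together generate $N$ on $\Phi$. Extending all pairs of the two unit systems therefore gives a system of $2^i$ unit pairs on $U$.

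For the other system, extend one unit pair from each of $U^-$ and $U^+$. Match the remaining $i-1$ pairs $(A^-,v^-)$ on $U^-$ with the remaining $i-1$ pairs $(A^+,v^+)$ on $U^+$. Each match gives a single pair on $U$, with domain $A^-\cup A^+\cup\Phi$, whose map is $\min\{1,d(\cdot,\Phi)\}\,v^\pm$ on $A^\pm$ and $0$ on $\Phi$. This is a system of $2+(i-1)=i+1$ pairs.
\end{proof}

The bound $2^h$ cannot be improved. So allowing nonconvex constraints under Abadie's qualification can reduce the number of multipliers exponentially.

\begin{ex}\label{expo}
Define countable subsets of $[-1,1]$ by
\[
\Lambda_1:=\{0\},\qquad\Lambda_{i+1}:=\{0\}\cup\bigcup_{k\ge1}\big(\pm2^{-k}+2^{-k-2}\Lambda_i\big).
\]
Fix $h\ge1$, and let $K$ be the epigraph of $t\mapsto\sum_{\tau\in\Lambda_h}\varepsilon_\tau|t-\tau|$, where the weights $\varepsilon_\tau$ are positive and summable. The corners lie exactly above $\Lambda_h$, so $h(K)=h$. With $Z_0:=\bd K$, each point of $Z_{i+1}$ is a limit of points of $Z_i$ from both sides, for $0\le i<h$. By Theorem \ref{plane}, $h+1$ constraints of class $C^1$ give the perturbation property.

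Now consider a differentiable representation that either satisfies Robinson's qualification on $K$, or consists of convex functions and has the perturbation property. We show that it has at least $2^h$ constraints.

A convex constraint that is active with zero gradient at some point of $K$ is non-negative everywhere. It therefore vanishes on $K$, together with its gradient. Ignore such constraints, and let $J(x)$ be the set of the remaining active indices. In both cases $J(x)\ne\emptyset$ on $\bd K$, and $\nabla g_j(x)\ne0$ for $j\in J(x)$.

Suppose that $|J|\ge2^i$ on $Z_i$, and let $p\in Z_{i+1}$. Choose sequences in $Z_i$ that tend to $p$ from the two sides and on which $J$ takes constant values $J^-$ and $J^+$. Both values are subsets of $J(p)$. If $j\in J^-\cap J^+$, then $\nabla g_j(p)$ is orthogonal to the two one-sided tangents at $p$. These are linearly independent, so this is impossible. Hence $|J(p)|\ge2^{i+1}$, and by induction $|J|\ge2^h$ on $Z_h$.
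\end{ex}

\begin{ex}
In Example \ref{expo}, replace $\Lambda_h$ by the rationals in $[0,1]$. Every normal cone of $K$ is still generated by at most two vectors, but $h(K)=\infty$. So no finite system of differentiable constraints for $K$, convex or not, has the perturbation property. For this set, nonsmooth constraints such as those considered in \cite{M} are indispensable.
\end{ex}

\begin{rem}
For $n\ge3$, Theorem \ref{c1} decides whether a $C^1$ representation with the perturbation property exists, but we have not determined its least size.
\end{rem}

\end{document}
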